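\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Ccov}{C_{\mathrm{cov}}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Uncertainty Quantification is Harder than Model Learning:\\ Computational Limits of Model-based Reinforcement Learning with One Neuron}
\author{Claude}
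\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning (RL) fits a dynamical model and plans in it. Its sample complexity guarantees for non-linear models need a third ingredient, optimism or pessimism about what the model gets wrong, and no efficient way to supply it is known in general. This paper proves that none exists, assuming the hardness of learning with errors. We construct environments that are completely known except for one ReLU neuron. The neuron can be learned in polynomial time, planning takes polynomial time for \emph{every} model and \emph{every} reward bonus, and optimism finds a near-optimal policy from polynomially many episodes. Yet no polynomial-time algorithm reaches even a local maximum of the expected reward. A second theorem rules out efficient pessimism: with data from the uniform policy that cover the optimal policy, efficient algorithms need exponentially many episodes, as importance sampling does. Both barriers disappear if the ReLU is replaced by a leaky ReLU.
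\end{abstract}

\section{Introduction}

Model-based RL is appealing because it splits a hard problem into two familiar ones: supervised learning of the dynamics, and planning. The two do not compose for free. A learned model is reliable only near its training data, and the planner is free to go elsewhere. An online algorithm has to seek out the places where the model may be wrong, and an offline algorithm has to avoid them. For tabular and linear models, confidence intervals identify these places. For neural networks, practice relies on heuristics such as ensembles.

Luo et al.~\cite{luo} asked how the uncertainty of a non-linear dynamical model should be quantified. They proposed to bypass the question by maximizing the predicted return minus a model loss, jointly over the policy and the model. Their practical algorithm omits the optimistic part, whose implementation they left open. A later note in their paper points out that the hypotheses of their convergence theorem are incompatible. The statistical side of their program has since been established under structural conditions: optimism is sample-efficient for general model classes~\cite{osband,sun,foster,mex}, and so is pessimism in the offline setting~\cite{uehara}. These algorithms still search over all models that fit the data.

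This leaves the computational question. Suppose that fitting the model is easy, that planning is easy, and that few samples suffice in principle. Is there then an efficient algorithm, with explicit uncertainty quantification or without it?

The main contribution of this paper is a negative answer, for arguably the smallest non-linear model class. In our environments the only unknown is the weight vector of one ReLU neuron. The hardness assumption is learning with errors (LWE) with a polynomial modulus~\cite{regev}.

Our first result (Theorem~\ref{thm:online}) concerns exploration. The environment has two actions, explicit transition probabilities, and polynomial coverability~\cite{xie}, so optimism solves it with polynomially many episodes. It has a polynomial-time planner that accepts any model and any reward given as circuits. Nevertheless, every polynomial-time learner returns a policy of value close to $0$, and a slight perturbation of that policy has value close to $1$. The statement covers all algorithms, model-based or not. In particular, no efficiently computable bonus, ensemble or posterior approximation can replace optimism.

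Our second result (Theorem~\ref{thm:offline}) concerns improving a reference policy from one batch of its trajectories. The reference policy is uniform, and it covers the optimal policy with a coefficient linear in the number $L$ of decisions. Pessimism needs polynomially many episodes, whereas efficient algorithms need $\Omega(2^L)$. This bound is tight up to a factor of the dimension. Luo et al.\ suggested that a model permits larger policy updates than policy gradient does. In our instance this advantage is exponential statistically and unavailable computationally.

The obstacle is the flat part of the activation. With a leaky ReLU, the same planner solves both problems efficiently (Proposition~\ref{prop:leaky}). Conversely, if the neuron is replaced by the force of an elastic contact, both lower bounds persist even though exact empirical risk minimization on arbitrary data becomes easy (Corollary~\ref{cor:erm}).

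The difficulty in the proof is to make exploration hard while planning remains easy for all rewards. We use a combination lock whose progress is stored in an encrypted counter. Process noise erases everything about the past except the counter, which gives coverability. A reward function either has almost no correlation with the counter, in which case greedy play is near-optimal, or has a large Fourier coefficient that reveals the secret key. So every useful bonus can be planned for, but writing one down amounts to breaking the encryption. Encrypted counters were introduced to RL lower bounds by Golowich et al.~\cite{gmr}, and our way of decrypting with threshold functions is due to Klivans and Sherstov~\cite{ks}. Section~\ref{sec:related} compares the results.

\section{Notations and Preliminaries}

We consider episodic problems with horizon $H$, actions $\{-1,+1\}$, and finitely many states. A state includes the index of the current step. The learner receives a \emph{description}, which consists of circuits for
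\begin{itemize}
\item sampling the initial state,
\item a feature map $\phi(s,a)\in\Z^d$,
\item sampling a transition kernel $P(\cdot\mid s,a,y)$, and
\item a reward $R(s,a)\ge0$ whose sum along any trajectory is at most $1$.
\end{itemize}
The only unknown is a vector $w^\star$ in a known finite set $\cW\subset\Z^d$. After taking action $a$ in state $s$, the learner observes
\[
y=\relu(\ip{w^\star}{\phi(s,a)})\qquad\text{and}\qquad s'\sim P(\cdot\mid s,a,y).
\]
We say that the neuron \emph{fires} when $y\ne0$.

Replacing the neuron by a function $g$ of the features defines a model $M_g$. Let $V^{\pi,g}$ be the expected return of policy $\pi$ in $M_g$. We write $V^{\pi,w}$ when $g$ is the neuron with weights $w$, and set $V^\pi=V^{\pi,w^\star}$ and $V^\star=\max_\pi V^\pi$. Let $D_g$ be the set of state-action pairs on which $g$ differs from the true neuron. Trajectories in $M_g$ and in the true environment can be coupled until they enter $D_g$, so
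\begin{equation}\label{eq:coupling}
|V^{\pi,g}-V^\pi|\le \Pr\nolimits_\pi[\text{the true trajectory visits }D_g].
\end{equation}

Let $\rho^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$ in the true environment, and let $\mathcal X_h$ be the set of pairs at step $h$. The \emph{coverability}~\cite{xie} of the environment and the \emph{concentrability} of $\pi$ with respect to a reference policy $\piref$ are
\[
\Ccov=\max_h\sum_{x\in\mathcal X_h}\max_\pi\rho^\pi(x),\qquad C(\pi)=\max_x\frac{\rho^\pi(x)}{\rho^{\piref}(x)} .
\]
Following~\cite{luo}, we call $\pi$ a \emph{$(\delta,\epsilon)$-local maximum} if no policy within distance $\delta$ of $\pi$ has value above $V^\pi+\epsilon$. Our distance is the largest total variation distance between the two action distributions at any history.

A learner is \emph{efficient} if it runs in time polynomial in the size of the description and outputs a randomized circuit as its policy. The policy may depend on the history. An \emph{online} learner chooses its actions and may reset to any state it has visited. An \emph{offline} learner receives $N$ independent episodes of $\piref$.

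Throughout, $n$ is a sufficiently large security parameter and $\negl(n)$ denotes a function that decays faster than every inverse polynomial. Let $\chi$ be the centered Gaussian with standard deviation $2\sqrt n$, rounded to the nearest integer and conditioned to lie in $[-n,n]$.

\begin{assumption}[LWE]\label{ass:lwe}
Let $q$ be a prime of size polynomial in $n$ and let $\theta\in\Z_q^n$ be uniform. An LWE sample is $(\alpha,\ip\alpha\theta+e)\in\Z_q^{n+1}$, where $\alpha\in\Z_q^n$ is uniform and $e\sim\chi$. No polynomial-time algorithm distinguishes polynomially many independent LWE samples from uniform elements of $\Z_q^{n+1}$ with more than $\negl(n)$ advantage.
\end{assumption}

We need the assumption only for one modulus $q=\Theta(n^9)$. It follows from the worst-case quantum hardness of approximating the shortest vector problem within polynomial factors~\cite{regev}.

\section{Framework and Main Results}\label{sec:main}

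A lower bound says something about uncertainty quantification only if the other parts of model-based RL are easy. We therefore impose three requirements on a family of environments.

\begin{itemize}
\item[(R1)] \textbf{Model learning is easy.} There is a polynomial-time online predictor of $y$ from $\phi$ that makes at most $d$ mistakes on any input sequence.
\item[(R2)] \textbf{Planning is easy.} There is an algorithm that takes the description, any circuit $g$, any circuit $r(s,a)\in[0,1]$, and $\epsilon,\zeta\ge 2^{-n/2}$. With probability $1-\zeta$, it returns an $\epsilon$-optimal policy for the reward $r$ in $M_g$. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\zeta)$.
\item[(R3)] \textbf{The problem is covered.} In the online setting, $\Ccov$ is polynomial. In the offline setting, $C(\pi^\star)$ is polynomial for an optimal policy $\pi^\star$.
\end{itemize}

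Requirement (R1) holds for every one-neuron environment. Store the examples on which the neuron fired. If $\phi$ lies in their span, then $\ip{w^\star}\phi$ is determined by linearity, and otherwise we predict $0$. Each mistake enlarges the span. Moreover, a real weight vector that fits all the data can be found by linear programming.

Requirement (R2) is much stronger than the ability to plan in the true model. The reward $r$ may contain any efficiently computable bonus or penalty, such as the disagreement of an ensemble.

Requirements (R2) and (R3) together exclude the obvious ways of hiding a password. If the known dynamics check the password in the clear, then planning for the reward ``the check succeeds'' is already hard. If they only record the attempt, then $\Ccov$ is exponential.

Requirement (R3) makes the problem statistically easy. Algorithm~\ref{alg:meta} states the two standard principles.

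\begin{algorithm}[h]
\caption{Optimism and Pessimism for Model-based RL}\label{alg:meta}
Let $\widehat\cW$ denote the set of all $w\in\cW$ that agree with the data collected so far.

\smallskip
\textbf{Online:} for $k=1,\dots,T$, compute $(\pi_k,w_k)=\argmax_{\pi,\;w\in\widehat\cW}V^{\pi,w}$ and run $\pi_k$ for $N$ episodes. Return the $\pi_k$ with the highest empirical return.

\smallskip
\textbf{Offline:} return $\argmax_\pi\min_{w\in\widehat\cW}V^{\pi,w}$.
\end{algorithm}

\begin{proposition}\label{prop:stat}
With probability $1-\zeta$, the online version of Algorithm~\ref{alg:meta} returns a $3\epsilon$-optimal policy from $\widetilde O(H^3\Ccov^2\log(|\cW|/\zeta)/\epsilon^3)$ episodes. With probability $1-\zeta$, the offline version returns $\widehat\pi$ such that $V^{\widehat\pi}\ge V^\pi-HC(\pi)\log(|\cW|/\zeta)/N$ for every $\pi$.
\end{proposition}

This proposition is standard~\cite{xie,uehara}, and a short proof appears in Appendix~\ref{app:main}. Our main theorem shows that the online guarantee has no efficient counterpart, even if the goal is weakened to a local maximum.

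\begin{theorem}[No efficient optimism]\label{thm:online}
There is an efficiently samplable distribution over one-neuron environments, with $d=(n+2)^2$, with $H$ and $\log|\cW|$ polynomial in $n$, and with the following properties.
\begin{enumerate}
\item Every transition is either deterministic or a fair coin flip between two explicit successors.
\item With probability $1-2^{-n}$, the environment satisfies \textup{(R1)--(R3)}, and $V^\star=1$.
\item Under Assumption~\ref{ass:lwe}, the output $\widehat\pi$ of every efficient online learner has $V^{\widehat\pi}\le0.01$ with probability $1-\negl(n)$. With the same probability, a policy within distance $1/n$ of $\widehat\pi$ has value at least $0.99$. In particular, $\widehat\pi$ is not a $(1/n,0.9)$-local maximum.
\end{enumerate}
\end{theorem}

By the first property, the likelihood of any trajectory under any model is easy to evaluate. The theorem is also not an artifact of using total variation. If $\widehat\pi$ gives each action probability at least $p$, then the better policy in our proof is within KL divergence $1/(pn^2)$ of $\widehat\pi$ at every history.

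\begin{theorem}[No efficient pessimism]\label{thm:offline}
For every integer $1\le L\le n$ there is an efficiently samplable distribution over one-neuron environments, with $d=(n+2)^2$ and with $H$ and $\log|\cW|$ polynomial in $n$, in which only the first $L$ actions matter. Let $\piref$ be the uniform policy.
\begin{enumerate}
\item Every environment satisfies \textup{(R1)--(R3)}, with $C(\pi^\star)\le200L$. Moreover $V^\star\ge5/6$ and $V^{\piref}\ge\frac23(1-2^{-L})$.
\item Under Assumption~\ref{ass:lwe}, every efficient offline learner that uses $N$ episodes has
\[
\E\,V^{\widehat\pi}\le \tfrac23+\tfrac1{300}+N2^{-L}+\negl(n).
\]
\end{enumerate}
\end{theorem}

For $L=n$, no efficient learner improves on the reference policy by $0.01$ in expectation, while pessimism improves on it by almost $1/6$.

\begin{remark}[Tightness]\label{rem:tight}
The factor $2^L$ is the importance weight of a trajectory, and it suffices. Run the predictor of (R1) on the $N$ episodes and freeze it just before a uniformly random one. The resulting model $g$ errs on a fresh episode of $\piref$ with probability at most $d/N$ on average. Under any other policy the probability is at most $2^L$ times larger. By~\eqref{eq:coupling}, planning in $M_g$ is $\epsilon$-optimal in expectation once $N=O(2^Ld/\epsilon)$.
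\end{remark}

The next result shows that both theorems need the flat part of the activation.

\begin{proposition}\label{prop:leaky}
Replace $\relu(t)$ by $\max\{t,t/2\}$, and consider any family satisfying \textup{(R2)}. Then an efficient online learner finds an $\epsilon$-optimal policy for any inverse polynomial $\epsilon$. An efficient offline learner achieves $\E V^{\widehat\pi}\ge V^\pi-2H^2C(\pi)d/N-\epsilon$ for every $\pi$.
\end{proposition}

Here the model is provably correct on the span of the observed features, and membership in the span is easy to test. The proof is in Appendix~\ref{app:main}.

One might hope that a stronger supervised learning primitive, or a smaller model class, would help. Consider the \emph{contact model} $y=\relu(\ip w\phi)\,w$, which is the force exerted by an elastic wall with normal $w$, up to sign.

\begin{corollary}\label{cor:erm}
Theorems~\ref{thm:online} and~\ref{thm:offline} also hold for the contact model. In this model, the weighted number of errors on arbitrary labeled data can be minimized exactly over $\cW$ in polynomial time. All of this remains true if $\cW$ is replaced by a set, with a polynomial-time membership test, that has exactly two elements with probability $1-2^{-n}$.
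\end{corollary}

A class with two elements has eluder dimension at most one, so the classical condition for optimism~\cite{osband} does not help either.

\section{Design of the Hard Environments}\label{sec:design}

We build two components in Sections~\ref{sec:phase} and~\ref{sec:scan}: a hidden phase that survives process noise, and a neuron that reads it. We then prove the two theorems. The parameters are
\[
m=n^2,\qquad K=n^3,\qquad \Delta=8n^6,\qquad q\text{ a prime in }[4(K+1)\Delta,\;8(K+1)\Delta].
\]

\subsection{A hidden phase}\label{sec:phase}

Draw $\theta$ uniformly from $\{0,\dots,q-1\}^n$ and let $v=(-\theta,1)$. The \emph{phase} of $c\in\Z_q^{n+1}$ is
\[
\psi(c)=\ip vc \bmod q .
\]
The phase is additive, and the phase of an LWE sample is its error, which lies in $[-n,n]$. Let $\mathbf e$ be the last standard basis vector, so that $\psi(\mathbf e)=1$.

Draw LWE samples $z_1,\dots,z_m$ with secret $\theta$. They will be part of the description. The process noise is
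\[
Z=\textstyle\sum_{j=1}^m\xi_jz_j,\qquad \xi_1,\dots,\xi_m\text{ independent and uniform in }\{0,1\}.
\]
This is an encryption of zero in Regev's scheme~\cite{regev}, and its phase lies in $[-mn,mn]$. Let $\mu$ be the law of $Z$ and $\nu$ the law of $\psi(Z)$, for fixed $z_1,\dots,z_m$. Each level set of $\psi$ has $q^n$ elements. The next lemma says that $Z$ is essentially uniform given its phase.

\begin{lemma}[Mixing lemma]\label{lem:mix}
With probability $1-2^{-n}$ over $z_1,\dots,z_m$,
\begin{equation}\label{eq:mix}
\big|\mu(c)-q^{-n}\nu(\psi(c))\big|\le 2^{-n}q^{-(n+1)}\qquad\text{for all }c.
\end{equation}
If the $z_j$ are instead uniform, then with probability $1-2^{-n}$ the law $\mu$ is within total variation $2^{-n}$ of uniform.
\end{lemma}

The proof is a Fourier computation, deferred to Appendix~\ref{app:toolbox}.

\subsection{A neuron that reads the phase}\label{sec:scan}

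Fix integers $0<t_-<t_+<q$. Both environments end with the following \emph{scan}, in which actions have no effect.

The scan starts from a vector $c$, viewed as an element of $\{0,\dots,q-1\}^{n+1}$, and a flag $f=0$. It moves along a straight line. At its step $k=0,\dots,nq$, the feature is
\[
\phi=p_k\otimes p_k,\qquad\text{where }p_k=(c+kq\,\mathbf e,\;1)\in\Z^{n+2}.
\]
The flag is set to $1$ if the neuron fires, and the state consists of $c$, $f$ and the step index. Outside the scan we let $\phi=0$. We take
\[
w^\star=(v,-t_-)\otimes(-v,t_+),\qquad \cW=\{-q^2,\dots,q^2\}^d .
\]

\begin{lemma}\label{lem:scan}
The neuron fires during the scan if and only if $t_-<\psi(c)<t_+$, where $\psi(c)$ is represented in $\{0,\dots,q-1\}$.
\end{lemma}
\begin{proof}
Let $T_k=\ip vc+kq$, computed over the integers. Then $\ip{w^\star}{p_k\otimes p_k}=(T_k-t_-)(t_+-T_k)$, which is positive exactly when $t_-<T_k<t_+$. Since $-n(q-1)^2\le T_0\le q-1$, exactly one of $T_0,\dots,T_{nq}$ lies in $\{0,\dots,q-1\}$. That one equals $\psi(c)$.
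\end{proof}

\subsection{An encrypted lock}\label{sec:lock}

Draw a password $u\in\{-1,+1\}^K$ uniformly. Draw $K$ further LWE samples $x_1^0,\dots,x_K^0$ with secret $\theta$, and set $x_i=x_i^0+\Delta u_i\mathbf e$. The description contains $z_1,\dots,z_m$ and $x_1,\dots,x_K$. It does not otherwise depend on $\theta$ or $u$.

The state holds a vector $c\in\Z_q^{n+1}$, initially $0$. A \emph{mixing block} consists of $m$ steps, the $j$-th of which adds $z_j$ to $c$ with probability $1/2$, whatever the action. An episode runs as follows.
\begin{enumerate}
\item Run a mixing block.
\item For $i=1,\dots,K$: in one \emph{decision step}, the agent chooses $a_i$ and $c\leftarrow c+a_ix_i$. Then run a mixing block.
\item Run the scan with $t_-=(J-\frac12)\Delta$ and $t_+=(K+\frac12)\Delta$, where $J=\lceil n^2/2\rceil$.
\item In one last step, receive the reward $f$. All other rewards are zero.
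\end{enumerate}

\begin{lemma}\label{lem:lock}
The neuron fires in an episode if and only if $\ip au\ge J$, where $a=(a_1,\dots,a_K)$.
\end{lemma}
\begin{proof}
At the start of the scan, $\psi(c)=\Delta\ip au+e$ modulo $q$, where $|e|\le(K+1)mn+Kn\le\Delta/4$. If $\ip au\ge J$, this number lies in $(t_-,t_+)$. Otherwise its residue is either less than $t_-$ or at least $q-(K+1)\Delta>t_+$. Now apply Lemma~\ref{lem:scan}.
\end{proof}

\begin{lemma}\label{lem:cov}
If~\eqref{eq:mix} holds, then $\Ccov\le8q$. This is true for every value of $w^\star\in\cW$.
\end{lemma}
\begin{proof}
By~\eqref{eq:mix}, $\max_c\mu(c)\le2q^{-n}$. A mixing block adds an independent copy of $Z$. So after each block, every $c$ has probability at most $2q^{-n}$ under every policy. A decision step at most doubles this bound, because each $c$ has at most two predecessors. The steps inside a mixing block are convolutions and do not increase it. Summing $4q^{-n}$ over $q^{n+1}$ vectors and two actions gives $8q$.

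During the first block, the law of $c$ does not depend on the policy, so the sum is at most $2$. From the start of the scan onwards, the state is a deterministic function of $c$, so the sum is at most $4q$.
\end{proof}

\begin{proposition}[Universal planner]\label{prop:plan}
If~\eqref{eq:mix} holds, then the lock satisfies \textup{(R2)}.
\end{proposition}

The planner knows neither $\theta$ nor $u$. An action influences the distant future only through the phase. If the rewards barely depend on the phase, the planner can ignore that future. If they do depend on it, then they have a large Fourier coefficient at a multiple of $v$. The planner finds this coefficient, recovers $v$, and runs dynamic programming over the $q$ phases. The full proof is in Appendix~\ref{app:plan}.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Part 1 holds by construction. Part 2 follows from Lemmas~\ref{lem:mix} and~\ref{lem:cov} and Proposition~\ref{prop:plan}. By Lemma~\ref{lem:lock}, playing $u$ earns reward $1$.

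For part 3, fix an efficient learner, and let $N=\mathrm{poly}(n)$ bound its running time. Given its output $\widehat\pi$, define $\pi'$ as follows. At decision step $i$, play $u_i$ with probability $1/n$. In all other cases, follow $\widehat\pi$. Then $\pi'$ is within distance $1/n$ of $\widehat\pi$.

We build a distinguisher for LWE. It receives $m+K$ vectors and calls them $z_1,\dots,z_m,x_1^0,\dots,x_K^0$. It draws $u$, forms the description, and runs the learner, answering $y=0$ at every step. With or without resets, each time the learner enters the scan it has followed some string $a$ of $K$ decisions, and there are at most $N$ such strings. The distinguisher then runs $\widehat\pi$ and $\pi'$ once each, up to the start of the scan. It \emph{accepts} if any of the following happens:
\begin{itemize}
\item[(i)] one of the learner's strings has $\ip au\ge J$;
\item[(ii)] the string of $\widehat\pi$ has $\ip au\ge J$;
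\item[(iii)] the string of $\pi'$ has $\ip au<J$.
\end{itemize}

Suppose first that the input vectors are uniform. Then the description is independent of $u$, and hence so are the learner's strings and the string of $\widehat\pi$. By Hoeffding's inequality, each of them has $\ip au\ge n^2/2$ with probability at most $\exp(-n^4/(8K))=e^{-n/8}$. In the run of $\pi'$, the bit $u_i$ is independent of everything before decision $i$, so $a_iu_i\in\{-1,1\}$ has conditional mean $1/n$. These means sum to $n^2$. By the Azuma--Hoeffding inequality, $\ip au<n^2/2$ with probability at most $e^{-n/8}$. The distinguisher therefore accepts with probability at most $(N+2)e^{-n/8}$.

By Assumption~\ref{ass:lwe}, it also accepts with probability $\negl(n)$ when the inputs are LWE samples. In that case the description has the correct distribution. By Lemma~\ref{lem:lock}, the simulation coincides with the true interaction unless (i) occurs. By the same lemma, (ii) means that $\widehat\pi$ earns $1$, and (iii) means that $\pi'$ earns $0$. Hence
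\[
\E\,V^{\widehat\pi}\le\Pr[\text{accept}]=\negl(n),\qquad \E\,[1-V^{\pi'}]\le\Pr[\text{accept}]=\negl(n).
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{An encrypted hazard}\label{sec:hazard}

In the offline environment, the agent holds a vector that may or may not be hazardous, and must decide whether to carry it to the scan. The description contains only $z_1,\dots,z_m$. Let $p=1/(100L)$. A state holds either a vector $c$ or the symbol $\bot$.

The initial state holds $c=Z+b\Delta\mathbf e$, where $Z\sim\mu$ and $b\in\{0,1\}$ is a uniform bit that is not observed. Each of the first $L$ steps has two parts.
\begin{enumerate}
\item The action $+1$ keeps the current content, and the action $-1$ replaces it by $\bot$.
\item Then, independently with probability $p$, a \emph{refresh} replaces the content by a new draw from $\mu$.
\end{enumerate}
If the content is $\bot$ after these steps, the agent waits until the last step and receives $2/3$. Otherwise the scan is run with $t_-=\Delta/2$ and $t_+=3\Delta/2$, and the last step gives the reward $1-f$.

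Since $mn<\Delta/2$, Lemma~\ref{lem:scan} shows that the neuron never fires on a draw from $\mu$. We call such vectors \emph{safe}. The neuron always fires on an initial vector with $b=1$. Refreshes make the safe vectors well covered at every step, while the uniform policy almost never carries a hazardous vector to the end.

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
\emph{Values.} Refreshes do not depend on the state or the action. So it is optimal to keep safe vectors and discard the others. Call this policy $\pi^\star$. It earns $1$ if $b=0$ and at least $2/3$ if $b=1$, so $V^\star\ge5/6$. The uniform policy earns at least $2/3$ unless it plays $+1$ in all of the first $L$ steps.

\emph{Coverage.} At step $1$, both policies have the same state distribution. At steps $2,\dots,L+1$, the policy $\pi^\star$ holds a given vector $c$ with probability at most $\mu(c)$, and $\piref$ holds it with probability at least $p\mu(c)$. Also $\piref$ holds $\bot$ with probability at least $(1-p)/2\ge p$. Later states are deterministic functions of the state at step $L+1$. The uniform action costs a factor of $2$, so $C(\pi^\star)\le2/p=200L$.

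\emph{Planning.} Fix $g$ and $r$, and let $V_h$ be the optimal value function. From step $L+1$ on, the trajectory is deterministic and does not depend on the actions, so $V_{L+1}$ can be computed exactly. For $h\le L$ and content $x$, let $x_{+1}=x$ and $x_{-1}=\bot$. Then
\[
V_h(x)=\max_a\big[r_h(x,a)+(1-p)V_{h+1}(x_a)\big]+p\,\E V_{h+1}(Z).
\]
The last term does not depend on $x$ or $a$. Dropping it shifts each $V_h$ by a constant and leaves the optimal actions unchanged. The remaining recursion involves only $x$ and $\bot$, so an optimal action can be computed exactly in polynomial time. This proves (R2).

\emph{Hardness.} The distinguisher receives $z_1,\dots,z_m$ and forms the description. It simulates $N$ episodes of $\piref$ with $y=0$ at every step, and gives them to the learner. It then runs $\widehat\pi$ for the first $L$ steps of a new episode, sampling $b$ itself. It assigns the score $2/3$ if the final content is $\bot$, the score $0$ if the initial vector survives and $b=1$, and the score $1$ otherwise. It accepts with probability equal to the score.

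Suppose that the inputs are LWE samples. The neuron can fire in a logged episode only if its first $L$ actions are all $+1$. So the simulated data are within total variation $N2^{-L}$ of true data. The score equals the true return. Hence $\E V^{\widehat\pi}\le\Pr[\text{accept}]+N2^{-L}$.

Suppose that the inputs are uniform. By Lemma~\ref{lem:mix}, the joint law of the description, the initial vector and $b$ is within $O(2^{-n})$ of one in which $b$ is independent of the rest. Under that law, and given that no refresh occurs, keeping the initial vector has expected score $1/2$ and discarding it has score $2/3$. A refresh occurs with probability at most $Lp=1/100$. So $\Pr[\text{accept}]\le\frac23+\frac1{300}+O(2^{-n})$.

By Assumption~\ref{ass:lwe}, the two acceptance probabilities differ by $\negl(n)$, which gives the claim.
\end{proof}

\section{Additional Related Work}\label{sec:related}

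Dong, Yang and Ma~\cite{dym} showed that a single neuron can make global optimization statistically intractable, and gave an algorithm for second-order stationary policies. Our environments are statistically easy, so the obstacle here is of a different kind. Theorem~\ref{thm:online} concerns a neighborhood of radius $1/n$ at each of $n^3$ decisions. It does not rule out efficient convergence to stationary points, or to local maxima in neighborhoods of radius comparable to $1/H$.

The closest work on exploration is by Golowich, Moitra and Rohatgi~\cite{gmr}. Under a hardness assumption on learning parities with noise, they construct block MDPs in which reward-free exploration is harder than regression over the decoder class. Their latent state is an encrypted counter, and we borrow this idea. Rohatgi and Foster~\cite{rf} study which regression oracles are necessary and sufficient for RL. These papers concern regression with an unknown decoder and unknown dynamics. We concern ourselves with the two subroutines of model-based RL: the transition kernel is known, the unknown part is a standard class, and planning is efficient for all rewards. Our result does not imply theirs, since decoding the phase from samples is hard in our environments.

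Kane et al.~\cite{kane} proved a computational-statistical gap for RL with linear optimal value functions. Brukhim et al.~\cite{brukhim} gave a specially constructed class of bandit problems that is computationally hard although empirical risk minimization is easy. On the positive side, oracle-efficient exploration is possible for models with an explicit low-rank factorization~\cite{flambe}, and under coverability if one can optimize suitable functions of occupancy measures~\cite{codex}. Theorem~\ref{thm:online} shows that a simulator and a planner cannot substitute for these forms of access.

In offline RL, MOPO~\cite{mopo} assumes an estimator that bounds the model error pointwise, and Uehara and Sun~\cite{uehara} minimize over a confidence set. Theorem~\ref{thm:offline} shows that no efficient method attains the guarantee of the latter in general. Its supervised analogue is due to Kalai and Kanade~\cite{kk}, who showed that learning with abstention under arbitrary covariate shift is equivalent to reliable learning, and gave evidence that it is harder than PAC learning. Our theorem adds a known uniform logging policy, coverage of the optimal policy, and a tight dependence on $L$.

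Our tools are classical. The scan adapts the reduction of Klivans and Sherstov~\cite{ks} from lattice-based decryption to intersections of halfspaces. The planner uses the Fourier search of Goldreich and Levin~\cite{gl} and Kushilevitz and Mansour~\cite{km}. Proposition~\ref{prop:leaky} follows the ``knows what it knows'' approach~\cite{kwik}.

\section{Conclusions}

Assuming LWE, efficient model learning, efficient planning and polynomial sample complexity do not add up to efficient model-based RL. Neither optimism nor pessimism can be implemented in general, even when the only unknown is one ReLU neuron. So a general efficient implementation of the optimistic principle, sought by Luo et al.~\cite{luo}, does not exist.

Our results are conditional and worst-case. The known part of our dynamics uses modular arithmetic, and the neuron has inverse polynomial margin after normalization. Positive results will have to use some property that these environments lack. It is open whether isotropic process noise, or smoothness of the known dynamics, is such a property.

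\appendix

\section{Proof of Proposition~\ref{prop:plan}}\label{app:plan}

Fix $g$, $r$ and $\epsilon\le1$, and let $\eta=\epsilon/(16K)$. We use polynomially many Monte Carlo estimates of quantities bounded by a polynomial in $H$. We choose the sample sizes so that all of them are accurate with probability $1-\zeta$, and assume that they are.

\paragraph{Step 1: reduction to $K$ decisions.}
Outside the decision steps, the action does not affect the transition, so we play an action that maximizes $r$. Let $r_i(c,a)\in[0,H]$ be the expected reward collected in $M_g$ from decision $i$, taken at $c$ with action $a$, until just before the next decision. For $i=K$ we count until the end of the episode. The reward of the first mixing block is a constant, which we ignore.

Let $\hat r_i(c,a)$ be the average of this reward over a fixed list of random seeds for the mixing block. By Hoeffding's inequality and a union bound over the $2Kq^{n+1}$ triples $(i,c,a)$, polynomially many seeds give $|\hat r_i-r_i|\le\eta$ everywhere. Each $\hat r_i$ is a deterministic circuit of polynomial size.

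Let $\tilde\mu(c)=q^{-n}\nu(\psi(c))$. By~\eqref{eq:mix}, it is within total variation $2^{-n}$ of $\mu$. Consider the \emph{idealized problem} with $K$ stages, rewards $\hat r_i$, initial law $\tilde\mu$, and transitions $c\mapsto c+ax_i+\tilde Z$ with $\tilde Z\sim\tilde\mu$. The value of every policy differs between the two problems by at most $K\eta+K^2H2^{-n}$.

In the idealized problem, each state is uniform on its level set $\psi^{-1}(t)$, given the past and its own phase $t$. We produce a list of policies, one of which is $2K\eta$-optimal in this problem.

\paragraph{Step 2: the greedy policy.}
Let $G_i(c)=\max_a\hat r_i(c,a)$, and put the policy that attains these maxima on the list. With $\omega=e^{2\pi\mathrm i/q}$, write $G_i(c)=\sum_k\widehat G_i(k)\omega^{\ip kc}$. A character averages to zero over a level set of $\psi$ unless $k$ is a multiple of $v$. So
\[
\E_{c\in\psi^{-1}(t)}G_i(c)=\widehat G_i(0)+\sum_{j\in\Z_q\setminus\{0\}}\widehat G_i(jv)\,\omega^{jt}.
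\]
Suppose that $|\widehat G_i(jv)|<\eta/q$ for all $i$ and all $j\ne0$. Then each of these averages is within $\eta$ of $\widehat G_i(0)$. Every policy earns at most $\sum_i\widehat G_i(0)+K\eta$, and the greedy policy earns at least $\sum_i\widehat G_i(0)-K\eta$. So the greedy policy is $2K\eta$-optimal.

\paragraph{Step 3: recovering the phase.}
Apply Lemma~\ref{lem:fourier} to each $G_i$ with threshold $\eta/q$. Take each returned frequency whose last coordinate is nonzero, and rescale it so that this coordinate is $1$. This gives polynomially many candidates. If the hypothesis of Step 2 fails, then $v$ is one of them.

For each candidate, run the following computation as if it were $v$. Compute $\nu$ by convolution from the phases $\psi(z_j)$. Set $U_{K+1}=0$. For $i=K,\dots,1$, define
\[
Q_i(c,a)=\hat r_i(c,a)+\sum_{e\in\Z_q}\nu(e)\,U_{i+1}\big(\psi(c)+a\psi(x_i)+e\big),
\]
and let $U_i(t)$, for each $t\in\Z_q$, be an $\eta$-accurate estimate of $\E_{c\in\psi^{-1}(t)}\max_aQ_i(c,a)$. A uniform point of $\psi^{-1}(t)$ is sampled by choosing its first $n$ coordinates and solving for the last. Put the policy $\argmax_aQ_i(c,a)$ on the list.

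Consider the candidate $v$. Backward induction on $i$ shows that the optimal value from stage $i$, averaged over $\psi^{-1}(t)$, is at most $U_i(t)+(K-i+1)\eta$. It also shows that the corresponding average for this policy is at least $U_i(t)-(K-i+1)\eta$. So the policy is $2K\eta$-optimal.

\paragraph{Step 4: selection.}
Estimate the value of each listed policy within $\epsilon/4$ by simulating $M_g$, and return the best one. Its suboptimality is at most
\[
2K\eta+2\big(K\eta+K^2H2^{-n}\big)+\epsilon/2\le\epsilon,
\]
where we used $\epsilon\ge2^{-n/2}$. Since $q$, $K$ and $H$ are polynomial in $n$, all steps take polynomial time. \qed

\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
A vector $w$ whose set $D_w$ is visited by $\pi$ with probability above $\beta$ survives $N$ episodes of $\pi$ with probability at most $e^{-\beta N}$.

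\emph{Offline.} Take $\beta=\log(|\cW|/\zeta)/N$. With probability $1-\zeta$, every $w\in\widehat\cW$ has $\rho^{\piref}(D_w)\le H\beta$, and hence $\rho^\pi(D_w)\le HC(\pi)\beta$ for all $\pi$. Since $w^\star\in\widehat\cW$, inequality~\eqref{eq:coupling} gives
\[
V^{\widehat\pi}\ge\min_{w\in\widehat\cW}V^{\widehat\pi,w}\ge\min_{w\in\widehat\cW}V^{\pi,w}\ge V^\pi-HC(\pi)\beta.
\]

\emph{Online.} Take $T=\lfloor2H\Ccov/\epsilon\rfloor+1$, $\beta=\epsilon/(2HT)$, and $N=O\big((\beta^{-1}+\epsilon^{-2})\log(T|\cW|/\zeta)\big)$. With probability $1-\zeta$, all empirical returns are $\epsilon$-accurate and $\rho^{\pi_i}(D_{w_k})\le H\beta$ for all $i<k$.

Suppose that no $\pi_k$ is $\epsilon$-optimal. Since $V^{\pi_k,w_k}\ge V^\star$, inequality~\eqref{eq:coupling} gives $\rho^{\pi_k}(D_{w_k})>\epsilon$. Consider the potential $\Phi_k=\sum_x\max_{i\le k}\rho^{\pi_i}(x)$, with $\Phi_0=0$. Restricting the increment to $D_{w_k}$,
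\[
\Phi_k-\Phi_{k-1}\ge\rho^{\pi_k}(D_{w_k})-\sum_{i<k}\rho^{\pi_i}(D_{w_k})>\epsilon/2 .
\]
This contradicts $\Phi_T\le H\Ccov$. So some $\pi_k$ is $\epsilon$-optimal, and the output is $3\epsilon$-optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaky}]
The activation is invertible, so every observation reveals $\ip{w^\star}\phi$. Let $S$ be the span of the observed features, and let $g$ be the neuron given by any solution of the resulting linear system. Then $g$ is correct on $S$.

Say that a step \emph{exits} if its feature lies outside $S$. Let $p(\pi)$ be the probability that $\pi$ exits at least once. It is the same in $M_g$ and in the true environment, and $|V^{\pi,g}-V^\pi|\le p(\pi)$. The expected number of exits in $M_g$ lies between $p(\pi)$ and $Hp(\pi)$.

\emph{Online.} Plan in $M_g$ for the reward $\mathbf 1\{\phi\notin S\}$, to accuracy $\epsilon/8$. If some policy has $p(\pi)>\epsilon/4$, then the returned policy exits with probability at least $\epsilon/(8H)$. Running it for $O((H/\epsilon)\log(d/\zeta))$ episodes then enlarges $S$, except with probability $\zeta/(d+1)$. Repeat until a round fails to enlarge $S$, which takes at most $d+1$ rounds. At that point all policies have $p(\pi)\le\epsilon/4$ with high probability. An $\epsilon/2$-optimal policy for $R$ in $M_g$ is therefore $\epsilon$-optimal.

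\emph{Offline.} Plan in $M_g$ for the reward $R-\mathbf 1\{\phi\notin S\}$, shifted and scaled to $[0,1]$. The penalized value of $\pi$ lies between $V^\pi-(H+1)p(\pi)$ and $V^\pi$. Also $p(\pi)\le HC(\pi)p(\piref)$. Among any $N+1$ episodes, at most $d$ contain a feature outside the span of the features of the others. By symmetry, $\E\,p(\piref)\le d/(N+1)$. Combining these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
The dynamics use $y$ only through the event $y\ne0$, and both reductions only ever answer $y=0$. So the proofs of the two theorems are unchanged.

A nonzero label $y=\relu(\ip w\phi)w$ satisfies $\ip y\phi=\ip w\phi^2$, so it determines $w=y/\sqrt{\ip y\phi}$. This gives (R1) with one mistake. On arbitrary data with nonnegative weights, each nonzero label is matched by at most one vector, which we can compute. A vector that matches no nonzero label does no better than $w=0$, which matches all zero labels. Hence an exact minimizer is found by comparing $0$ with the computed vectors that belong to $\cW$.

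For the last claim, let $\cW$ consist of $0$ and all vectors $(v',-t_-)\otimes(-v',t_+)$ such that $v'=(-\theta',1)$ with $\theta'\in\{0,\dots,q-1\}^n$, and $\ip{v'}{z_j}\in[-n,n]$ modulo $q$ for every $j$. Membership is easy to test, because $v'$ can be read from the last column. The set contains $w^\star$. For $\theta'\ne\theta$, the values $\ip{v'}{z_j}$ are independent and uniform. So a third element exists with probability at most $q^n((2n+1)/q)^m\le2^{-n}$.
\end{proof}

\section{Toolbox}\label{app:toolbox}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\varphi(k)=\E\,\omega^{\ip kZ}=\prod_{j}\frac12\big(1+\omega^{\ip k{z_j}}\big)$. By Fourier inversion,
\[
\mu(c)=q^{-(n+1)}\sum_k\varphi(k)\,\omega^{-\ip kc}.
\]
The terms in which $k$ is a multiple of $v$ sum to $q^{-n}\nu(\psi(c))$. It remains to show that $\kappa=\sum_{k\notin\Z_qv}|\varphi(k)|$ is at most $2^{-n}$.

Write $k=(k',k'')$ and $z_j=(\alpha_j,\ip{\alpha_j}\theta+e_j)$. Then $\ip k{z_j}=\ip{k'+k''\theta}{\alpha_j}+k''e_j$. If $k\notin\Z_qv$, then $k'+k''\theta\ne0$. Since $q$ is prime, the values $\ip k{z_j}$ are then independent and uniform in $\Z_q$. For uniform $U\in\Z_q$ we have $\E|1+\omega^U|^2/4=1/2$, so $\E|\varphi(k)|\le2^{-m/2}$. Hence $\E\kappa\le q^{n+1}2^{-n^2/2}\le4^{-n}$, and Markov's inequality proves~\eqref{eq:mix}.

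If the $z_j$ are uniform, the same bound applies to every $k\ne0$, which proves the second claim.
\end{proof}

\begin{lemma}[cf.~\cite{gl,km}]\label{lem:fourier}
Given query access to $G:\Z_q^{n+1}\to[0,H]$ and $\lambda>0$, one can compute a list of at most $4H^2/\lambda^2$ frequencies that contains every $k$ with $|\widehat G(k)|\ge\lambda$. The algorithm succeeds with probability $1-\zeta$ and takes time $\mathrm{poly}(n,q,H/\lambda,\log(1/\zeta))$.
\end{lemma}
\begin{proof}
For a prefix $\ell\in\Z_q^j$, orthogonality of characters gives
\[
\sum_{k\text{ extends }\ell}|\widehat G(k)|^2=\E\big[G(x,y)\,G(x',y)\,\omega^{-\ip\ell{x-x'}}\big],
\]
where $x,x'\in\Z_q^j$ and $y\in\Z_q^{n+1-j}$ are independent and uniform. This weight can be estimated within $\lambda^2/4$ by sampling. Start from the empty prefix. At each level, extend every surviving prefix in all $q$ ways, and keep the extensions whose estimate is at least $\lambda^2/2$. Every prefix of a frequency with $|\widehat G(k)|\ge\lambda$ survives. Every survivor has weight at least $\lambda^2/4$, and by Parseval's identity the weights at one level sum to at most $H^2$. So at most $4H^2/\lambda^2$ prefixes survive at each level.
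\end{proof}

\end{document}
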